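\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Proof of Quadratic Convergence for Accelerated Dual Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Accelerated dual descent solves network flow problems with approximate
Newton directions that nodes can compute locally. Zargham, Ribeiro,
Ozdaglar and Jadbabaie showed that it converges quadratically to an error
neighborhood of the optimum. This paper derives their theorem from one
observation: if the Newton equation is solved with a small residual of norm
at most $\epsilon$, then the excess of the gradient norm over $2\epsilon$
obeys the recursion of the exact Newton method. The resulting proof takes a
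few lines, uses the original hypotheses, and gives a smaller error
neighborhood. A self-contained proof that the required accuracy can be
attained on every connected non-bipartite graph is also included.
\end{abstract}

\section{Introduction}

Distributed algorithms for network optimization usually work in the dual
domain, where gradients depend only on information held by adjacent nodes.
Gradient descent is slow, however, and the exact Newton direction depends on
the whole network. The accelerated dual descent (ADD) algorithms of
Zargham, Ribeiro, Ozdaglar and Jadbabaie \cite{add} lie between these two
options. ADD-$N$ replaces the inverse Hessian by a truncated series that can
be evaluated with $N$-hop information. The main theorem about this family,
\cite[Proposition 2]{add}, says that the gradient norm decays doubly
exponentially up to a level set by the truncation error. The purpose of this
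paper is to give a simpler proof of that theorem.

We recall the flow problem (Section II) and the algorithm (Section III) in
the form in which they are needed. The proof in \cite{add} first establishes
a quadratic recursion with an additive error. It then carries a three-term
bound through an induction. One of the terms changes with the iteration
index, and squaring the bound creates cross terms that have to be reabsorbed
at each step.

Our observation is that the cross terms need not arise. If the induction
hypothesis is inserted directly into Taylor's formula, the constant offset
$2\epsilon$ reproduces itself and the remaining term is squared, exactly as
for Newton's method without errors. This yields the theorem, with all of its
constants, together with a sharper bound (Section IV). The theorem assumes
that $N$ is large enough for the errors to be uniformly small. So that no
part of the argument rests on the lemmas of \cite{add}, we also prove that
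such an $N$ exists (Section IV-A).

Convergence to an error neighborhood is established for related distributed
Newton methods in \cite{joz,woj}. The later analyses in \cite{addj,tbj}
work with relative errors under different hypotheses and divide the
iterations into phases. Inexact Newton methods have a much longer history;
see \cite{des,dw}, and \cite{mlg} for a recent account. The estimate closest
in form to ours that we know of is in \cite{mal}. There, an induction with
two cases bounds the distance to a zero by the larger of a doubly
exponential term and twice the perturbation. The Taylor estimate we use is
the standard one \cite[Section 9.5]{bv}. What we add is the choice of
invariant, which needs no cases and no phases and implies the bound of
\cite{add} on its entire parameter range (Section V).

\section{The Network Optimization Problem}

Let $\mathcal G$ be a directed graph with $n\ge2$ nodes and $E$ edges.
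Connectivity, neighbors and walks refer to the underlying undirected graph,
which is assumed connected. The incidence matrix $A$ has one column for each
edge $e=(i,j)$, with $1$ in row $i$, $-1$ in row $j$, and zeros elsewhere.
Primes on vectors and matrices denote transposes, $\one$ is the all-ones
vector, and $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces.
Given supplies $b\in\R^n$ with $\one'b=0$, the problem is
\begin{equation}\label{primal}
  \text{minimize } \sum_{e=1}^E\phi_e(x^e)
  \quad\text{subject to } Ax=b .
\end{equation}
The costs $\phi_e$ are strictly convex and twice continuously
differentiable.

\subsection{Dual Gradient}

The dual problem is to minimize
\[
  q(\lambda)=\sup_{x\in\R^E}
  \Big(\lambda'(Ax-b)-\sum_{e=1}^E\phi_e(x^e)\Big).
\]
As in \cite{add}, the supremum is assumed to be attained. The maximizer has
components $x^e(\lambda)=(\phi_e')^{-1}(\lambda^i-\lambda^j)$ for $e=(i,j)$,
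and the gradient of $q$ is $g(\lambda)=Ax(\lambda)-b$. It follows that
\begin{equation}\label{shift}
  \one'g(\lambda)=0,\qquad
  g(\lambda+t\one)=g(\lambda)\quad\text{for all } t\in\R .
\end{equation}

\subsection{Dual Hessian}

For $g$ to be differentiable we need $\phi_e''>0$, a condition that is
implicit in \cite{add}. The Hessian of $q$ is then
\begin{equation}\label{hess}
  H(\lambda)=A\,\mathrm{diag}\big(1/\phi_e''(x^e(\lambda))\big)\,A' .
\end{equation}
This is a Laplacian of $\mathcal G$ with positive edge weights. It is
therefore positive semidefinite, and its kernel is spanned by $\one$.
Denoting the pseudoinverse by $H^\dagger$, the product $H^\dagger H$ is the
orthogonal projection onto $\one^\perp$.

\section{Approximate Newton's Method}

Write $H=D-W$, where $D$ is the diagonal part of $H$, and put $P=WD^{-1}$.
A subscript $j$ indicates evaluation at the iterate $\lambda_j$. The ADD-$N$
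iteration with step sizes $\alpha_j$ is
\begin{equation}\label{addn}
  \lambda_{j+1}=\lambda_j+\alpha_jd_j,\qquad
  d_j=-D_j^{-1}\sum_{i=0}^NP_j^i\,g_j .
\end{equation}
This is the direction defined in \cite{add}, because
$D^{-1}P^i=D^{-1/2}(D^{-1/2}WD^{-1/2})^iD^{-1/2}$. Its accuracy is measured
by the residual of the Newton equation,
\begin{equation}\label{resid}
  \epsilon_j=H_jd_j+g_j .
\end{equation}
Since $HD^{-1}=I-P$, the sum in \eqref{addn} telescopes. As noted in
\cite{add}, this gives
\begin{equation}\label{tele}
  \epsilon_j=P_j^{N+1}g_j .
\end{equation}

\section{Convergence Rate}

We work under Assumption 1 of \cite{add}. The inverse Hessian that appears
there is the inverse on $\one^\perp$, which we write as a pseudoinverse.

\begin{assumption}\label{ass}
There are constants $L,M>0$ such that, for all $\lambda,\bar\lambda\in\R^n$,
\[
  \|H(\lambda)-H(\bar\lambda)\|\le L\|\lambda-\bar\lambda\|,\qquad
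  \|H(\lambda)^\dagger\|\le M .
\]
\end{assumption}

Throughout, $K:=M^2L$. The main result is the following.

\begin{proposition}\label{main}
Let Assumption \ref{ass} hold. Suppose that the iterates \eqref{addn}
satisfy $\alpha_j=1$ and $\|\epsilon_j\|\le\epsilon$ for all $j\ge k$, and
set $B=\epsilon+K\epsilon^2$. If $\|g_k\|\le1/(2K)$ and
\begin{equation}\label{small}
  B+KB^2\le\frac{\delta}{4K}\quad\text{for some }\delta\in(0,1/2),
\end{equation}
then for every $m\ge1$
\begin{align}
  \|g_{k+m}\|
  &\le\frac{(K\|g_k\|)^{2^m}}{K}+2\epsilon \label{new}\\
  &\le\frac{1}{2^{2^m}K}+B
     +\frac{\delta}{K}\,\frac{2^{2^m-1}-1}{2^{2^m}} . \label{old}
\end{align}
Consequently,
\begin{equation}\label{lim}
  \limsup_{m\to\infty}\|g_{k+m}\|\le2\epsilon\le B+\frac{\delta}{2K}.
\end{equation}
\end{proposition}

The bound \eqref{old} and the outer inequality in \eqref{lim} are the
conclusions of \cite[Proposition 2]{add}. The intermediate bound \eqref{new}
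is stronger, and it is the one that is easy to prove. It comes from the
following statement about a single step.

\begin{lemma}\label{step}
Let Assumption \ref{ass} hold, let $\alpha_j=1$, and suppose that
$\|\epsilon_j\|\le\epsilon\le1/(9K)$. Then, for every $r\ge0$,
\[
  \|g_j\|\le r+2\epsilon
  \quad\Longrightarrow\quad
  \|g_{j+1}\|\le Kr^2+2\epsilon .
\]
\end{lemma}

\begin{proof}
Let $z=H_j^\dagger H_jd_j=H_j^\dagger(\epsilon_j-g_j)$, so that
$\|z\|\le M(r+3\epsilon)$. The vectors $z$ and $d_j$ differ by a multiple of
$\one$. Hence $g_{j+1}=g(\lambda_j+z)$ and $g_j+H_jz=\epsilon_j$, which gives
\[
  g_{j+1}=\epsilon_j+\int_0^1\big(H(\lambda_j+tz)-H_j\big)z\,dt .
\]
The integral has norm at most $L\|z\|^2/2$. Using
$(u+v)^2\le2u^2+2v^2$ and then $9K\epsilon\le1$, we get
\begin{align*}
  \|g_{j+1}\|&\le\epsilon+\tfrac K2(r+3\epsilon)^2\\
  &\le\epsilon+Kr^2+9K\epsilon^2\le Kr^2+2\epsilon . \qedhere
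\end{align*}
\end{proof}

It remains to iterate the lemma and to compare constants.

\begin{proof}[Proof of Proposition \ref{main}]
By \eqref{small},
\[
  K\epsilon+2(K\epsilon)^2\le KB+(KB)^2<\tfrac18<\tfrac19+\tfrac2{81},
\]
so $K\epsilon<1/9$. The numbers $r_m=(K\|g_k\|)^{2^m}/K$ satisfy
$r_0=\|g_k\|$ and $r_{m+1}=Kr_m^2$. Applying Lemma \ref{step} with
$r=r_0,r_1,\dots$ in turn gives \eqref{new}.

Now $r_m\le1/(2^{2^m}K)$, and $\epsilon\le B\le\delta/(4K)$ gives
$2\epsilon\le B+\delta/(4K)$. Since
$(2^{2^m-1}-1)/2^{2^m}=\frac12-2^{-2^m}\ge\frac14$ for $m\ge1$, both
\eqref{old} and \eqref{lim} follow.
\end{proof}

This completes the proof of the main theorem of \cite{add}. Observe that
\eqref{new} was derived from $9K\epsilon\le1$ alone. It thus gives doubly
exponential decay toward $2\epsilon$ whenever $\|g_k\|<1/K$, which is twice
the threshold in the original statement.

\subsection{Choice of the truncation order}

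Proposition \ref{main} takes the uniform error bound $\epsilon$ as a
hypothesis. Lemma 1 of \cite{add} is meant to supply this bound for large
$N$, but its proof assumes that the gradients stay bounded. The next
proposition shows that the hypothesis can be met without that assumption. It
requires a non-bipartite graph, as does \cite[Proposition 1]{add}.

\begin{proposition}\label{choice}
Let Assumption \ref{ass} hold, let $\mathcal G$ be non-bipartite, and fix
$0<\epsilon\le1/(9K)$. For all sufficiently large $N$, every ADD-$N$
sequence with $\|g_k\|\le1/(2K)$ and $\alpha_j=1$ for $j\ge k$ satisfies
\[
  \|\epsilon_j\|\le\epsilon,\qquad
  \|g_{j+1}\|\le\tfrac{17}{18}\|g_j\|\qquad\text{for all } j\ge k .
\]
\end{proposition}

The left side of \eqref{small} tends to zero with $\epsilon$. Hence, for any
$\delta\in(0,1/2)$, a sufficiently large $N$ meets the accuracy requirements
of Proposition \ref{main}. The gradients then also converge to zero, as is
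usual for Newton methods with small relative residuals \cite{des}.

The proof needs a uniform estimate for the right side of \eqref{tele}. We
obtain it from Doeblin's classical contraction argument for stochastic
matrices (see, e.g., \cite{sen}), which is written out below.

\begin{lemma}\label{mix}
Let Assumption \ref{ass} hold and let $\mathcal G$ be non-bipartite. For any
$R,\theta>0$ there is an $N_0$ such that $N\ge N_0$ and
$\|g(\lambda)\|\le R$ imply
\[
  \|P(\lambda)^{N+1}g(\lambda)\|\le\theta\|g(\lambda)\| .
\]
\end{lemma}

\begin{proof}
Neither $g$ nor $P$ changes when a multiple of $\one$ is added to $\lambda$,
so we may take $\lambda\in\one^\perp$. Then
\[
  \lambda'\big(g(\lambda)-g(0)\big)
  =\int_0^1\lambda'H(t\lambda)\lambda\,dt\ge\|\lambda\|^2/M ,
\]
which places $\lambda$ in the closed ball $\Lambda$ of radius
$M(R+\|g(0)\|)$ about the origin.

By \eqref{hess}, the matrix $P$ is nonnegative and continuous in $\lambda$,
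its columns sum to one, and its $(i,j)$ entry is positive when $i$ and $j$
are neighbors. As $\mathcal G$ is connected and has an odd cycle, any two
nodes, equal or not, are joined by walks of both parities. A walk can be
lengthened by two by going back and forth along an edge. So there is an
$s\ge1$ such that every pair of nodes is joined by a walk of length exactly
$s$. All entries of $P^s$ are therefore positive, and by compactness they
are at least some $c>0$ throughout $\Lambda$.

The matrix $P^s-c\one\one'$ is nonnegative, has column sums $1-nc<1$, and
agrees with $P^s$ on $\one^\perp$. Thus $\|P^sv\|_1\le(1-nc)\|v\|_1$ for
$v\in\one^\perp$. Moreover, $P$ maps $\one^\perp$ into itself and does not
increase the $\ell_1$ norm. Since $g\in\one^\perp$,
\[
  \|P^{N+1}g\|\le\|P^{N+1}g\|_1
  \le\sqrt n\,(1-nc)^{\lfloor(N+1)/s\rfloor}\|g\| .
\]
The coefficient of $\|g\|$ is independent of $\lambda\in\Lambda$ and tends
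to zero as $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{choice}]
Take $N\ge N_0$ from Lemma \ref{mix} with $R=1/(2K)$ and
$\theta=2K\epsilon\le2/9$. Suppose that $\|g_j\|\le R$, as is the case for
$j=k$. By \eqref{tele}, $\|\epsilon_j\|\le\theta\|g_j\|\le\epsilon$. Lemma
\ref{step}, with $\theta\|g_j\|$ in the role of $\epsilon$ and $r=\|g_j\|$,
yields
\[
  \|g_{j+1}\|\le(K\|g_j\|+2\theta)\|g_j\|
  \le\big(\tfrac12+\tfrac49\big)\|g_j\|=\tfrac{17}{18}\|g_j\| .
\]
In particular $\|g_{j+1}\|\le R$, and the claim follows by induction.
\end{proof}

Lemma \ref{mix} with $\theta=\epsilon/R$ also recovers \cite[Lemma 1]{add}
on non-bipartite graphs, for any step sizes that keep the gradient norms
below a constant $R$ independent of $N$.

The restriction on the graph is not needed in Proposition \ref{main}, but it
cannot be dropped from Proposition \ref{choice} or from
\cite[Lemma 1]{add}. To see this, take two nodes joined by one edge of cost
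$x^2/2$. Then $H$ is constant, so Assumption \ref{ass} holds with $M=1/2$
and any $L>0$. The matrix $P$ exchanges the two coordinates, so
$Pg=-g$. Unit steps give $g_{j+1}=\epsilon_j=(-1)^{N+1}g_j$, and no choice
of $N$ reduces the error.

\section{Comparison with the Original Argument}

Both proofs use Taylor's formula and the inequality
$(u+v)^2\le2u^2+2v^2$. They differ in when the inequality is applied. In
\cite[Lemma 2]{add} it is used at once to separate $g_j$ from $\epsilon_j$,
which for unit steps leaves
\begin{equation}\label{rec}
  \|g_{j+1}\|\le K\|g_j\|^2+B .
\end{equation}
Substituting a bound of the form $\|g_j\|\le r+a$, with $a\ge0$, into
\eqref{rec} gives
\[
  \|g_{j+1}\|\le Kr^2+2Kra+Ka^2+B .
\]
At $r=1/(2K)$ the cross term $2Kra$ is already equal to $a$. Thus, when
$B>0$, no constant offset is preserved over the whole range $r\le1/(2K)$.
The induction in \cite{add} instead uses the offset in \eqref{old}, which
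grows with $m$, and has to verify that this growth absorbs the cross terms.

In Lemma \ref{step} the inequality is applied only after the bound on
$\|g_j\|$ has been substituted. It then separates $r$ from all the error
terms at once, and no cross term is left. The parameters $B$ and $\delta$
play no part in the induction. They enter only in checking that
$9K\epsilon\le1$ and in weakening \eqref{new} to \eqref{old}.

\section{Conclusion}

The local convergence theorem for ADD follows from the fact that a unit step
turns the bound $r+2\epsilon$ on the gradient norm into the bound
$Kr^2+2\epsilon$. This gives the theorem of \cite{add} under its original
hypotheses and reduces the limiting error bound from $B+\delta/(2K)$ to
$2\epsilon$. On connected non-bipartite graphs, the required accuracy is
attained by every sufficiently large truncation order.

Lemma \ref{step} uses the direction $d_j$ only through its residual
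\eqref{resid}, so Proposition \ref{main} holds for any other approximate
solver of the dual Newton equation. The line search that \cite{add} uses to
reach the region $\|g_k\|\le1/(2K)$ is a separate matter and was not
considered here.

\end{document}
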